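\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bth}{\widehat{\boldsymbol{\theta}}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Critical Power and Error Floor of Federated Learning over an Analog Fading Downlink}
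\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider federated learning (FL) in which a parameter server broadcasts the global model without coding, with power $P$, over $n$ Rayleigh fading subchannels of variance $\sigma$, and every device inverts its channel before training. The resulting noise has infinite variance, which places this algorithm outside the existing mean-square analyses. We determine its worst-case accuracy for smooth, strongly convex losses with condition number $\kappa\ge2$. There is a critical power
\[
P_{\rm c}=(1+o(1))\,\frac{(\kappa-1)^2}{4\kappa}\cdot\frac{n\ln(n\sqrt\kappa)}{\sigma},\qquad n\to\infty .
\]
Above it, the expected distance to the optimum $\bt^*$ after $t$ iterations is at most $\nm{\bt^*}/(\sqrt{P/P_{\rm c}}-1)+O(\sqrt{\ln t/t})$, for any number of local steps and any data distribution. A converse shows that the threshold and the floor are sharp up to a factor $1+o(1)$ in power, uniformly in $\kappa$, and that adding devices improves neither. Linearly growing power restores the convergence rate of error-free FL. Finally, we find the exact high-dimensional minimax floor of all schemes whose devices apply a linear receiver to the current broadcast.
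\end{abstract}

\section{Introduction}

In federated learning (FL), devices train a common model on data that they keep to themselves, and a parameter server (PS) combines their updates \cite{McMahan}. At the wireless edge, each iteration begins with a broadcast of the model over a fading channel. Errors in this broadcast move the points at which gradients are computed. Since gradients are nonlinear, even zero-mean errors bias the training.

Amiri, G\"und\"uz, Kulkarni and Poor \cite{Amiri} proposed an analog downlink, in which the model is sent uncoded and the devices invert their channels. For $M$ devices that take $\tau$ local steps, their Theorem~1 bounds the mean squared error by a recursion whose additive term contains
\begin{align}\label{eq:old}
\frac{Z^2}{M\sigma P}+(\tau-1)G^2 .
\end{align}
Here $G^2$ is an assumed bound on the second moment of the gradients, and the first term is an assumed bound on the effect of the channel. Neither term is scaled by the learning rate, so the bound diverges when the learning rate decays. The second term persists at infinite power. There is also a more basic obstacle: inverting a Rayleigh channel produces noise of infinite variance, and the mean squared error can be infinite after one iteration (Remark~\ref{rem:inf}).

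Later analyses assume finite noise variance. Wei and Shen \cite{Wei} obtain squared error $O(1/t)$ for strongly convex losses when the downlink signal-to-noise ratio (SNR) grows as $t^2$. For non-convex losses, \cite{Upadhyay} and \cite{Qin} give floors proportional to the downlink distortion, and remove them by letting the distortion decay as $1/t$. The schemes of \cite{Zhang,Hu} send model differences, and rely on device memory and occasional reliable broadcasts. The result closest in form to ours is that of Khaled and Richt\'arik \cite{Khaled} on compressed iterates. For unbiased perturbations of relative variance $v\le1/(73\kappa)$, they prove convergence to a squared distance of $2v(18\kappa-1)\nm{\bt^*}^2$. In the present problem $v=\infty$. Infinite variance is allowed in \cite{Wang,Fatkhullin}, but there the noise is added to the gradient, which remains unbiased.

In this paper we analyze the algorithm of \cite{Amiri}, unchanged, under its own channel model.
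\begin{itemize}
\item Theorem~\ref{thm:upper} is a finite-time bound that needs neither assumption behind \eqref{eq:old}. It identifies a critical power $P_{\rm c}$ and an explicit floor, which is independent of $\tau$ and of the data distribution and vanishes as $P\to\infty$.
\item Theorem~\ref{thm:lower} shows that both are asymptotically sharp, including the leading constant, for every $M$ and $\tau$. In particular, the floor does not decay as $1/M$.
\item Theorem~\ref{thm:lin} gives the exact minimax floor in high dimension when channel inversion is replaced by any linear receiver and the PS is unrestricted.
\end{itemize}
The factor $\ln(n\sqrt\kappa)=\ln n+\frac12\ln\kappa$ in $P_{\rm c}$ has two origins. Typical fades contribute $\ln n$. Rare deep fades are spread over a further logarithmic range of length $\ln\kappa$, but a convex loss cannot be extremal on all these scales at once, and they count with weight one half.

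We prove this last fact by an integration by parts in the manner of Stein. The converse in Theorem~\ref{thm:lin} adapts the hidden directions and tangent-plane constructions of oracle complexity \cite{Nemirovski,Bubeck} and smooth convex interpolation \cite{Taylor}. The distortion that appears in it is the familiar one for linear transmission of a Gaussian source over a fading channel \cite{Kashyap,Tan}. For the limits of analog transmission of gradients, rather than models, see \cite{Jha}.

Sections~\ref{sec:model} and \ref{sec:analog} describe the system and the algorithm. Section~\ref{sec:conv} contains the convergence analysis, Section~\ref{sec:lin} treats general linear receivers, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendices.

\textit{Notation}: $\nm{\cdot}$ is the Euclidean or operator norm, $\nm{\cdot}_F$ is the Frobenius norm, $x_+\triangleq\max\{x,0\}$, $[n]\triangleq\{1,\dots,n\}$, and $\circ$ is the entry-wise product. We write $\E[X;\mathcal A]$ for the expectation of $X$ times the indicator of $\mathcal A$. For $d=2n$ we identify $\mathbb R^d$ with $\mathbb C^n$, and $\ip{\cdot}{\cdot}$ is always the real inner product.

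\section{System Model}\label{sec:model}

We use the model of \cite{Amiri}. Device $m\in[M]$ holds a fraction $w_m>0$ of the data and has loss $F_m:\mathbb R^d\to\mathbb R$. The objective is $F\triangleq\sum_m w_mF_m$. We put $\omega\triangleq\sum_m w_m^2$, which equals $1/M$ for datasets of equal size.

The downlink has $n=d/2$ subchannels. In iteration $t$ the PS sends $\bx(t)\in\mathbb C^n$ with $\nm{\bx(t)}^2\le P(t)$, and device $m$ observes
\begin{align}
\by_m(t)=\bs h_m(t)\circ\bx(t)+\bz_m(t).
\end{align}
The entries of $\bs h_m(t)$ and $\bz_m(t)$ are $\mathcal{CN}(0,\sigma)$ and $\mathcal{CN}(0,1)$, respectively, and all are independent across subchannels, devices and iterations. Each device knows its current gains, and the PS does not. The SNR per subchannel is $\gamma\triangleq\sigma P/n$. As in \cite[Theorem 1]{Amiri}, the uplink is error-free.

\section{Analog Downlink Approach}\label{sec:analog}

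\noindent\textbf{Downlink transmission.} The PS sends $\bx(t)=\alpha(t)\bt(t)$ at full power, so that $\alpha(t)=\sqrt{P(t)}/\nm{\bt(t)}$. The devices are told $\alpha(t)$. Dividing by it and by the channel gains, device $m$ obtains
\begin{align}\label{eq:est}
\bth_m(t)=\bt(t)+\nm{\bt(t)}\,\bW_m(t),\qquad W_{m,i}(t)\triangleq\frac{z_{m,i}(t)}{\sqrt{P(t)}\,h_{m,i}(t)} .
\end{align}
We use \eqref{eq:est} also when $\bt(t)=\bs0$. Let $\bW$ denote a generic copy of $\bW_m(t)$. Its $n$ entries are independent and circularly symmetric, with
\begin{align}\label{eq:tail}
\Pr(|W_i|>y)=\E\big[e^{-Py^2|h_i|^2}\big]=\frac1{1+n\gamma y^2}.
\end{align}

\noindent\textbf{Model update.} Starting from $\bt_m^1(t)=\bth_m(t)$, device $m$ performs stochastic gradient steps with mini-batches $\xi_m^i(t)$, and the PS adds up the resulting differences:
\begin{subequations}\label{eq:alg}
\begin{align}
\bt_m^{i+1}(t)&=\bt_m^i(t)-\eta(t)\nabla F_m\big(\bt_m^i(t),\xi_m^i(t)\big),\quad i\in[\tau],\\
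\bt(t+1)&=\bt(t)+\sum\nolimits_m w_m\big(\bt_m^{\tau+1}(t)-\bth_m(t)\big).
\end{align}
\end{subequations}

\section{Convergence Analysis of Analog Downlink Approach}\label{sec:conv}

\subsection{Preliminaries}

Let $\bt^*$ minimize $F$, and let $F^*$ and $F_m^*$ be the minimum values of $F$ and $F_m$. Heterogeneity is measured by $\Gamma\triangleq F^*-\sum_m w_mF_m^*$.

\begin{assumption}\label{as:f}
Each $F_m$ is $L$-smooth and $\mu$-strongly convex, and $\kappa\triangleq L/\mu\ge2$.
\end{assumption}

\begin{assumption}\label{as:g}
The devices sample their mini-batches independently. Given the past, including the current downlink realization, each stochastic gradient is unbiased and has variance at most $V^2$.
\end{assumption}

Both assumptions are in force throughout. The condition $\kappa\ge2$ can always be met by enlarging $L$.

\begin{remark}\label{rem:inf}
By \eqref{eq:tail}, $\E\nm{\bW}^2=\infty$. If $\bt(0)\ne\bs0$, strong convexity gives $\E\nm{\nabla F_m(\bth_m(0))}^2=\infty$, so no finite $G$ satisfies \cite[Assumption 3]{Amiri}. Moreover, a sum of independent vectors is square integrable only if every term is. Hence $\E\nm{\bt(1)-\bt^*}^2=\infty$ when $\tau=1$, for every $M$ and $P$. We therefore bound first moments.
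\end{remark}

We define
\begin{align}
\rho\triangleq\frac{\kappa-1}{\kappa+1},\qquad K\triangleq\frac{\rho^2}{1-\rho^2}=\frac{(\kappa-1)^2}{4\kappa},
\end{align}
and note that $K\ge1/8$ and $\kappa/4\le1+K\le\kappa$. The \emph{critical power} is
\begin{align}\label{eq:Pc}
P_{\rm c}\triangleq\frac{nK\Lambda}{\sigma},\qquad\text{where $\Lambda>0$ solves}\quad\Lambda=21+\ln(1+n\Lambda)+\tfrac12\ln\kappa .
\end{align}
The solution is unique by concavity, and $\Lambda/\ln(n\sqrt\kappa)\to1$ as $n\to\infty$, uniformly in $\kappa$. For $P(t)>P_{\rm c}$ we set
\begin{align}
\lambda(t)\triangleq\sqrt{P_{\rm c}/P(t)},\qquad u(t)\triangleq\frac{\lambda(t)}{1-\lambda(t)}\nm{\bt^*}.
\end{align}
The quantity $u(t)$ will be the error floor. The learning rate enters through
\begin{align}
s(t)\triangleq\tau L\eta(t),\quad\nu(t)\triangleq\tau\mu\eta(t)(1-\lambda(t)),\quad\chi(t)\triangleq s^2(t)\Big(1+\omega\ln\frac1{s(t)}\Big).
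\end{align}

\subsection{Convergence Rate}

\begin{theorem}\label{thm:upper}
Let $P(t)$ be nondecreasing with $P(0)>P_{\rm c}$, and let $0<s(t)\le1$ and $\chi(t)\le\nu(t)/96$ for all $t$. For every positive nonincreasing sequence $\varepsilon(t)$, the iterates \eqref{eq:alg} satisfy
\begin{subequations}
\begin{align}\label{eq:main}
\E\big[(\nm{\bt(t)-\bt^*}-u(t))_+\big]\le\big(\nm{\bt(0)-\bt^*}+\varepsilon(0)\big)\prod_{i=0}^{t-1}A(i)+\sum_{j=0}^{t-1}B(j)\prod_{i=j+1}^{t-1}A(i),
\end{align}
where
\begin{align}
A(i)&\triangleq1-\nu(i)/5,\\
B(i)&\triangleq\frac{\nu(i)\varepsilon(i)}4+\frac{48\chi(i)u^2(i)+\omega\tau\eta^2(i)V^2}{2\varepsilon(i)}+3\chi(i)u(i)\nonumber\\
&\qquad+\frac{\tau(\tau-1)}2L\eta^2(i)\big(\sqrt{2L\Gamma}+V\big)+u(i)-u(i+1).
\end{align}
\end{subequations}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The sequence $\varepsilon(t)$ belongs to the analysis and is not used by the algorithm.

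\begin{corollary}\label{cor}
Let $\eta(t)=5/\big(\tau\mu(1-\lambda(0))(t+t_0)\big)$, with $t_0$ sufficiently large in terms of $\kappa$ and $\lambda(0)$.

(a) For constant power $P>P_{\rm c}$,
\begin{align}\label{eq:floor}
\E\bigg[\Big(\nm{\bt(t)-\bt^*}-\frac{\nm{\bt^*}}{\sqrt{P/P_{\rm c}}-1}\Big)_+\bigg]=O\Big(\sqrt{\frac{\ln t}t}\Big).
\end{align}

(b) For $P(t)=P(0)(1+t/t_0)$ with $P(0)\ge4P_{\rm c}$, and an absolute constant $C$,
\begin{align}
\E\nm{\bt(t)-\bt^*}\le C\bigg(\frac V\mu\sqrt{\frac\omega{\tau t}}+\sqrt{\frac{P_{\rm c}}{P(t)}}\,\nm{\bt^*}\bigg)+O\Big(\frac{\ln t}t\Big).
\end{align}
The constants in $O(\cdot)$ may depend on all parameters except $t$.
\end{corollary}
\begin{proof}
Put $k=t+t_0$. We have $\nu(t)\ge5/k$ and $\chi(t)=O(k^{-2}\ln k)$, so Theorem~\ref{thm:upper} applies for large $t_0$, with $\prod_{i=j+1}^{t-1}A(i)\le(j+t_0)/(k-1)$.

For (a), take $\varepsilon(t)=\sqrt{(\ln k)/k}$. Then $B(t)=O(k^{-3/2}\sqrt{\ln k})$, and summing in \eqref{eq:main} gives the claim.

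For (b), take $\varepsilon(t)=(V/\mu)\sqrt{\omega/(\tau k)}+\lambda(t)\nm{\bt^*}+1/k$. Since $\lambda(t)\le1/2$, we have $\nu(t)\le\tau\mu\eta(t)\le10/k$, $u(t)\le2\varepsilon(t)$ and $u(t)-u(t+1)\le2\varepsilon(t)/k$. Hence $B(t)\le66\varepsilon(t)/k+O(k^{-2})$. The first two terms of $\varepsilon(t)$ are multiples of $k^{-1/2}$, and summing again gives the claim.
\end{proof}

\begin{remark}
The floor $u$ in \eqref{eq:floor} does not involve $\tau$, $\Gamma$ or $V$, so the term $(\tau-1)G^2$ of \eqref{eq:old} has no counterpart. By smoothness and Markov's inequality, for every $\delta>0$ we have $F(\bt(t))-F^*\le\frac L2(u+\delta)^2$ with probability tending to one. In part (b) the distance decays as $t^{-1/2}$, which is the rate of error-free FL. The power grows as $t$, compared with $t^2$ in \cite{Wei}. This is the growth used in \cite{Upadhyay,Qin}, here obtained without finite variance.
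\end{remark}

\subsection{Tightness of the Critical Power and the Floor}

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1/2)$ there is $n_0$ with the following property. Let $n\ge n_0$ and $\kappa\ge2$, let the power $P>0$ be constant, and put
\[
P_\delta\triangleq(1-\delta)\,nK\ln(n\sqrt\kappa)/\sigma .
\]
There exist an $L$-smooth, $\mu$-strongly convex $F$, a point $\bt(0)$ and a number $c_0>0$ such that, for all $M$ and $\tau$, with $F_m=F$, exact gradients and $\sum_t(\tau\eta(t))^{3/2}\le c_0$, the following holds with probability at least $1-\delta$.

(a) If $P>P_\delta$, then $\nm{\bt(t)-\bt^*}\ge\nm{\bt^*}/(\sqrt{P/P_\delta}-1)>0$ for all $t$.

(b) If $P\le P_\delta$, then $\bt^*=\bs0$ and $\nm{\bt(t)}\ge1$ for all $t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
The learning rates of Corollary~\ref{cor} meet the summability condition when $t_0$ is large. Thus, for large $n$, \eqref{eq:floor} becomes false if $P_{\rm c}$ is multiplied by any fixed constant below one. Below $P_\delta$, no floor proportional to $\nm{\bt^*}$ is valid. Averaging over devices does not help, because they all share the bias $\E\nabla F(\bt+\nm{\bt}\bW)-\nabla F(\bt)$.
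\end{remark}

\section{General Linear Receivers}\label{sec:lin}

We now ask how much can be gained by changing the receiver and the PS. At constant power $P$, a \emph{linear scheme} operates as follows, with a random seed known to all parties.
\begin{enumerate}
\item The input $\bx(t)$ is any function of the seed and of everything that the PS and the devices observed in earlier iterations, subject to $\nm{\bx(t)}^2\le P$.
\item Device $m$ forms $R_m(t)\by_m(t)$, where the real $d\times d$ matrix $R_m(t)$ may depend on the seed and on $\bs h_m(t)$. It evaluates $\nabla F_m$ exactly at up to $\tau$ points. Each point lies in the span of $R_m(t)\by_m(t)$ and the gradients that this device has already obtained in iteration $t$. The coefficients may depend on all observations made so far by any party.
\item After $T$ iterations, the output $\bt_{\rm out}$ is any function of the seed and all observations.
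\end{enumerate}
Algorithm \eqref{eq:alg} with exact gradients is a linear scheme. Let $\mathcal E$ be the infimum over linear schemes of the supremum of $\E\nm{\bt_{\rm out}-\bt^*}^2$ over all losses that satisfy Assumption~\ref{as:f}, with $w_m=1/M$ and $\nm{\bt^*}\le1$.

\begin{theorem}\label{thm:lin}
Fix $\gamma>0$, $L$ and $\mu$, and let $D\triangleq\int_0^\infty e^{-x}(1+\gamma x)^{-1}dx$. For all $n$, $M$, $\tau$ and $T$,
\begin{align}\label{eq:linup}
\mathcal E\le\frac{KD}{1+KD}+\rho^{2T}.
\end{align}
Conversely, if $n\to\infty$ with $M\ge2$ and $\ln(M\tau T)=o(n)$, then $\liminf\mathcal E\ge KD/(1+KD)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lin}.
\end{proof}

\begin{remark}
At a fixed SNR, channel inversion falls below its critical power once $n$ is large. The bound \eqref{eq:linup} is attained by minimum mean squared error equalization with model averaging, and holds at every SNR in every dimension. The threshold can thus be removed by changing the algorithm, but the floor cannot be removed by any linear scheme with subexponentially many gradient evaluations. The converse is a worst case over data distributions, and does not exclude gains from local steps when $\Gamma$ is small.
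\end{remark}

\section{Conclusions}\label{sec:conc}

FL with analog broadcast and channel inversion has a critical SNR per subchannel of $(1+o(1))K\ln(n\sqrt\kappa)$. Above it, the worst-case relative error under decaying learning rates is $1/(\sqrt{P/P_{\rm c}}-1)$, up to a factor $1+o(1)$ in power. The best linear scheme has no threshold, and its squared floor in high dimension is $KD/(1+KD)$. Neither floor decreases with the number of devices. Theorems~\ref{thm:upper} and \ref{thm:lower} concern small learning rates, with $\tau\eta$ at most of order $\mu/L^2$. Large constant learning rates, a noisy uplink, and devices that store past broadcasts are not covered.

\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $\bW^\zeta$ be $\bW$ with every entry of modulus above $\zeta$ set to zero, and let $\ell(\zeta)\triangleq\ln(1+n\gamma\zeta^2)$. By \eqref{eq:tail}, $n\gamma|W_i|^2$ has density $(1+x)^{-2}$, and $|W_i|$ has density
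\[
f(y)=\frac{2n\gamma y}{(1+n\gamma y^2)^2}\le\frac2{n\gamma y^3}.
\]
Direct integration gives, for $0\le\zeta_0\le\zeta$,
\begin{subequations}\label{eq:trunc}
\begin{align}
&\sum\nolimits_i\E\big[|W_i|^2;\zeta_0<|W_i|\le\zeta\big]=\frac1\gamma\int_{n\gamma\zeta_0^2}^{n\gamma\zeta^2}\frac{x\,dx}{(1+x)^2}\le\frac{\ell(\zeta)-\ell(\zeta_0)}\gamma,\label{eq:trunc1}\\
&\E\nm{\bW-\bW^\zeta}\le\frac2{\gamma\zeta},\qquad\sum\nolimits_i\Pr(|W_i|>\zeta)\le\frac1{\gamma\zeta^2}.\label{eq:trunc2}
\end{align}
\end{subequations}
Recall that $\lambda^2=K\Lambda/\gamma$. The main step is the following drift bound.

\begin{lemma}\label{lem:drift}
If $r\ge0$ and $\nm{\bb}\ge\lambda r$, then $\E\ip{\nabla F(\bt^*+\bb+r\bW)}{\bb}\ge\frac\mu2\nm{\bb}(\nm{\bb}-\lambda r)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

Fix $t$, condition on $\bt=\bt(t)$, and omit the index $t$. Put $\bb=\bt-\bt^*$, $r=\nm{\bt}$ and $x=(\nm{\bb}-u)_+$. Since $\lambda(\nm{\bt^*}+u)=u$,
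\begin{align}\label{eq:lr}
\lambda r\le u+\lambda x .
\end{align}
Taking $\zeta^2=\Lambda/\gamma$ in \eqref{eq:trunc} gives $\sqrt\gamma\,\E\nm{\bW}\le\sqrt{\Lambda-21}+2/\sqrt\Lambda\le\sqrt\Lambda$. Hence $\E\nm{\bW}\le\lambda/\sqrt K\le3\lambda$, and
\begin{align}\label{eq:first}
\E\nm{\bth_m-\bt^*}\le4(u+x).
\end{align}

Let $\bs m(\bt)\triangleq\E\nabla F(\bt+\nm{\bt}\bW)$, and let $\bs n_m^i$ be the error of the $i$-th stochastic gradient at device $m$. Now set $\zeta=\sqrt{\Lambda/\gamma}/s$, and write
\begin{align}\label{eq:dec}
\bt(t+1)-\bt^*=\bb-\tau\eta\,\bs m(\bt)-\bs N_1-\bs N_2-\bs Y,
\end{align}
where
\begin{align*}
\bs Y&=\eta\sum\nolimits_m w_m\sum\nolimits_{i=1}^\tau\big(\nabla F_m(\bt_m^i)-\nabla F_m(\bth_m)\big),\\
\bs N_1&=\eta\sum\nolimits_m w_m\Big(\tau\nabla F_m(\bt+r\bW_m^\zeta)-\tau\E\nabla F_m(\bt+r\bW_m^\zeta)+\sum\nolimits_{i=1}^\tau\bs n_m^i\Big),
\end{align*}
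and $\bs N_2$ is $\tau\eta\sum_m w_m(\nabla F_m(\bth_m)-\nabla F_m(\bt+r\bW_m^\zeta))$ minus its mean. We bound these three terms in turn.

A gradient step with $\eta\le1/L$ is nonexpansive, so
\[
\nm{\bt_m^{i+1}-\bth_m}\le\nm{\bt_m^i-\bth_m}+\eta\nm{\nabla F_m(\bth_m)}+\eta\nm{\bs n_m^i}.
\]
Smoothness gives $\sum_m w_m\nm{\nabla F_m(\bt^*)}^2\le2L\Gamma$. With \eqref{eq:first}, we obtain
\begin{align}\label{eq:Y}
\E\nm{\bs Y}\le\beta+2s^2(u+x),\qquad\beta\triangleq\tfrac12\tau(\tau-1)L\eta^2\big(\sqrt{2L\Gamma}+V\big).
\end{align}
By \eqref{eq:trunc}, $\Lambda\ge21$ and $\Lambda/\gamma\le8\lambda^2$, we have $\E\nm{\bW^\zeta}^2\le8\lambda^2(1+\ln(1/s))$ and $\E\nm{\bW-\bW^\zeta}\le s\lambda/2$. The devices are independent, and the $\bs n_m^i$ are martingale differences given $\bW_m$. Using \eqref{eq:lr},
\begin{align}\label{eq:N}
\E\nm{\bs N_1}^2\le8\omega s^2\Big(1+\ln\frac1s\Big)(u+x)^2+\omega\tau\eta^2V^2,\qquad\E\nm{\bs N_2}\le s^2(u+x).
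\end{align}

Let $x'$ be the distance from $\bb-\tau\eta\,\bs m(\bt)-\bs N_1$ to the ball of radius $u$ about the origin. It is at most the distance to the projection of $\bb$ on that ball. If $x>0$, then \eqref{eq:lr} gives $\nm{\bb}-\lambda r\ge(1-\lambda)x$, and Lemma~\ref{lem:drift} gives $2\tau\eta\ip{\bs m(\bt)}{\bb/\nm{\bb}}\ge\nu x$. Also $\E\bs N_1=\bs0$, and $\nm{\bs m(\bt)}\le4L(u+x)$ by \eqref{eq:first}. Hence, for every $x\ge0$,
\begin{align*}
\E[x'^2]&\le(1-\nu)x^2+16s^2(u+x)^2+\E\nm{\bs N_1}^2\\
&\le(1-\nu)x^2+48\chi(u^2+x^2)+\omega\tau\eta^2V^2\le(1-\nu/2)x^2+J,
\end{align*}
where $J\triangleq48\chi u^2+\omega\tau\eta^2V^2$.

Define $U(t)\triangleq\sqrt{x^2(t)+\varepsilon^2(t)}$, which is $1$-Lipschitz in $\bt(t)$ and in $u(t)$. By Jensen's inequality and \eqref{eq:dec}--\eqref{eq:N},
\begin{align*}
\E[U(t+1)]\le\sqrt{U^2-\nu x^2/2+J}+3\chi(u+x)+\beta+u(t)-u(t+1).
\end{align*}
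The square root is at most $U-\nu x^2/(4U)+J/(2U)$. Moreover $U\ge\varepsilon$, $x^2/U\ge U-\varepsilon$ and $3\chi x\le\nu U/32$. Since $1/4-1/32\ge1/5$, we get $\E[U(t+1)\mid\bt(t)]\le A(t)U(t)+B(t)$. Iterating proves \eqref{eq:main}.

\section{Proof of Lemma \ref{lem:drift}}\label{app:drift}

For $r=0$ the claim follows from strong convexity. Otherwise we may take $r=1$, by passing to $\bx\mapsto F(\bt^*+r\bx)/r^2$. The function
\[
g(\bx)\triangleq\frac{F(\bt^*+\bx)-F^*-\frac\mu2\nm{\bx}^2}{L-\mu}
\]
is convex and $1$-smooth, with minimum $g(\bs0)=0$. By \cite[Theorem 2.1.5]{Nesterov}, such a function satisfies
\begin{align}\label{eq:g}
\tfrac12\nm{\nabla g(\bx)}^2\le g(\bx)\le\ip{\nabla g(\bx)}{\bx}-\tfrac12\nm{\nabla g(\bx)}^2\le\tfrac12\nm{\bx}^2 .
\end{align}
Let $a=\gamma\nm{\bb}^2/K\ge\Lambda$. We use the levels $\zeta_0=\sqrt{a/\gamma}$ and $\zeta_1=\nm{\bb}/\rho=\zeta_0\sqrt{1+K}$, and write $\ell_j=\ell(\zeta_j)$. From \eqref{eq:Pc} and $\ln y\le2(\sqrt y-1)$,
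\begin{align}\label{eq:a}
21+\ell_0+\tfrac12\ln\kappa\le\Lambda+\ln(a/\Lambda)\le\sqrt{\Lambda a}\le a .
\end{align}
Also $\ell_1-\ell_0\le\ln(1+K)\le\ln\kappa$, and so $\ell_1\le2a$.

Put $\bZ=\bW^{\zeta_1}$, $\bG=\nabla g(\bb+\bZ)$ and $q=1/\rho-1$, so that $q^2=1/(\kappa K)$. The middle inequality of \eqref{eq:g} gives
\begin{align}\label{eq:X}
X\triangleq-\frac1\rho\ip{\bG}{\bb}\le\ip{\bG}{\bZ-q\bb}-g(\bb+\bZ)-\tfrac12\nm{\bG}^2 .
\end{align}
Let $\mathcal A_0$ be the event that $|Z_i|\le\zeta_0$ for all $i$. For $i\in[n]$, let $\mathcal A_i$ be the event that $i$ is the first index with $|Z_i|>\zeta_0$. These events depend only on the moduli of the entries. The phases are independent and uniform, so cross terms vanish in the second moments below.

\emph{Typical fades.} By \eqref{eq:X} and the first inequality of \eqref{eq:g}, $X\le\ip{\bG}{\bZ-q\bb}-\nm{\bG}^2\le\frac14\nm{\bZ-q\bb}^2$. Thus
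\begin{align}\label{eq:A0}
\E[X;\mathcal A_0]\le\frac{q^2\nm{\bb}^2}4+\frac{\ell_0}{4\gamma}.
\end{align}

\emph{Deep fades.} Write $\bZ=\bZ^{(i)}+\bZ^{(-i)}$, where $\bZ^{(i)}$ retains only entry $i$. Fix $\bZ^{(-i)}$ and the phase of $W_i$, and let $\varphi(y)\ge0$ be the value of $g(\bb+\bZ)$ when $|W_i|=y\le\zeta_1$. Then $y\varphi'(y)=\ip{\bG}{\bZ^{(i)}}$. The density $f$ satisfies
\[
(yf(y))'=2f(y)\,\frac{1-n\gamma y^2}{1+n\gamma y^2}\ge-2f(y).
\]
Integrating by parts and discarding the nonpositive boundary term at $\zeta_0$,
\begin{align}\label{eq:stein}
\frac12\int_{\zeta_0}^{\zeta_1}y\varphi'(y)f(y)\,dy\le\int_{\zeta_0}^{\zeta_1}\varphi(y)f(y)\,dy+\frac{\varphi(\zeta_1)}{n\gamma\zeta_1^2}.
\end{align}
The last inequality of \eqref{eq:g} gives $\E\varphi(\zeta_1)\le\frac12(\nm{\bb}^2+\zeta_1^2+\ell_1/\gamma)\le2\zeta_1^2$. The event $\mathcal A_i$ is the intersection of $\{\zeta_0<|W_i|\le\zeta_1\}$ with an event determined by $\bZ^{(-i)}$. Averaging \eqref{eq:stein} over the latter event yields
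\[
\tfrac12\E\big[\ip{\bG}{\bZ^{(i)}};\mathcal A_i\big]\le\E[g(\bb+\bZ);\mathcal A_i]+\frac2{n\gamma}.
\]
We substitute this in \eqref{eq:X} and use $\ip{\bG}{\bv}-\frac12\nm{\bG}^2\le\frac12\nm{\bv}^2$:
\begin{align}
\sum_{i=1}^n\E[X;\mathcal A_i]&\le\frac2\gamma+\frac12\sum_{i=1}^n\E\Big[\nm{\bZ^{(-i)}+\tfrac12\bZ^{(i)}-q\bb}^2;\mathcal A_i\Big]\nonumber\\
&\overset{\rm(a)}\le\frac2\gamma+\frac1{2a}\Big(\frac{\ell_1}\gamma+q^2\nm{\bb}^2\Big)+\frac{\ell_1-\ell_0}{8\gamma}\overset{\rm(b)}\le\frac{13+\frac12\ln\kappa}{4\gamma}.\label{eq:Ai}
\end{align}
Here (a) uses independence of the entries and \eqref{eq:trunc}, in particular $\sum_i\Pr(|W_i|>\zeta_0)\le1/a$. Step (b) uses $\ell_1\le2a$, $\ell_1-\ell_0\le\ln\kappa$ and $q^2\nm{\bb}^2/a=1/(\kappa\gamma)\le1/(2\gamma)$.

\emph{Removing the truncation.} By \eqref{eq:trunc2}, replacing $\bZ$ with $\bW$ changes $\E X$ by at most $\zeta_1\E\nm{\bW-\bZ}\le2/\gamma$. Adding \eqref{eq:A0} and \eqref{eq:Ai} and applying \eqref{eq:a},
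\[
-\frac1\rho\E\ip{\nabla g(\bb+\bW)}{\bb}\le\frac{q^2\nm{\bb}^2}4+\frac{\sqrt{\Lambda a}}{4\gamma}=\frac1{4K}\Big(\frac{\nm{\bb}^2}\kappa+\lambda\nm{\bb}\Big).
\]
Finally, $\E\bW=\bs0$ and $(L-\mu)\rho/(4K)=\mu\kappa/(\kappa+1)$. Therefore
\[
\E\ip{\nabla F(\bt^*+\bb+\bW)}{\bb}\ge\mu\nm{\bb}^2-\frac{\mu\kappa}{\kappa+1}\Big(\frac{\nm{\bb}^2}\kappa+\lambda\nm{\bb}\Big)=\frac{\mu\kappa}{\kappa+1}\nm{\bb}(\nm{\bb}-\lambda),
\]
which implies the lemma.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $\be_1$ be the first coordinate vector of $\mathbb R^d$, and split vectors as $\bx=(x_\parallel,\bx_\perp)$ with $x_\parallel=\ip{\bx}{\be_1}$. Define
\[
r_0^2=\frac{\ln n}\gamma,\qquad v^2=\frac{(1+K)\ln(n\sqrt\kappa)}\gamma,\qquad\lambda_\delta=\sqrt{P_\delta/P}=\sqrt{1-\delta}\,\rho v .
\]
Note that $r_0^2\le(1-\rho^2)v^2$. The loss will be built from the intersection of a cone, which responds to typical fades, and a paraboloid, which responds to deep fades:
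\[
\mathcal C\triangleq\{\bx:x_\parallel\le-\psi(\nm{\bx_\perp})\},\qquad\psi(y)\triangleq\max\Big\{\frac{r_0y}{(1+\rho)v},\frac{y^2}{2v}\Big\}.
\]
The function $\psi$ is linear for $y<r_0$ and quadratic for $y>2r_0$. Let $\Pi_{\mathcal C}$ be the projection on $\mathcal C$, and let $p\triangleq-\ip{\Pi_{\mathcal C}(\lambda_\delta\be_1+\bW)}{\be_1}\ge0$.

\emph{Step 1: the bias.} We show that, for $n\ge n_0(\delta)$,
\begin{align}\label{eq:bias}
(L-\mu)\E p>\mu\lambda_\delta .
\end{align}
The norm of the transverse part of $\Pi_{\mathcal C}(\bx)$ minimizes the strictly convex function $(x_\parallel+\psi(y))_+^2+(\nm{\bx_\perp}-y)^2$ over $y\ge0$. So, wherever $\psi$ is differentiable,
\begin{align}\label{eq:crit}
(\lambda_\delta+W_\parallel+\psi(y))_+\psi'(y)+y\le\nm{\bW_\perp}\quad\Longrightarrow\quad p\ge\psi(y).
\end{align}
Put $\iota=\delta/16$. The terms $o(1)$ below vanish as $n\to\infty$, uniformly in $\kappa$ and $\gamma$.

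Let $\mathcal B_1$ be the event that $|W_1|\le\iota r_0$, $\max_i|W_i|\le6r_0$ and $\nm{\bW_\perp}\ge(1-\iota)r_0$. The first two conditions hold with probability $1-o(1)$ by \eqref{eq:tail}. So does the third, by Chebyshev's inequality, since the variables $\min\{n\gamma|W_i|^2,n\}$, $i\ge2$, have mean $\ln(1+n)$ and second moment at most $2n$. On $\mathcal B_1$ take $y=(1-4\iota)r_0/2$. Then $\psi(y)\le(1-\rho)v/2$, $\lambda_\delta\le\rho v$ and $\psi'(y)=r_0/((1+\rho)v)\le1$. The left side of the condition in \eqref{eq:crit} is therefore at most $r_0/2+\iota r_0+y=(1-\iota)r_0$, and
\[
p\ge\frac{(1-4\iota)r_0^2}{2(1+\rho)v}\qquad\text{on }\mathcal B_1 .
\]

For $i\ge2$, let $\mathcal B_i$ be the event that $6r_0<|W_i|\le\iota v$ and all other entries have modulus at most $6r_0$. On $\mathcal B_i$ take $y=|W_i|/(2+2\iota)>2r_0$. Then $W_\parallel\le\iota v$, $\psi(y)\le\iota v$ and $\psi'(y)=y/v$. The left side of the condition in \eqref{eq:crit} is at most $(2+2\iota)y=|W_i|$, and
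\[
p\ge\frac{|W_i|^2}{8(1+\iota)^2v}\ge\frac{(1-4\iota)|W_i|^2}{8v}\qquad\text{on }\mathcal B_i .
\]
By independence, the identity in \eqref{eq:trunc1} and $v^2/r_0^2\ge\kappa/4$,
\[
\sum\nolimits_{i\ge2}\E[|W_i|^2;\mathcal B_i]\ge\frac{1-o(1)}\gamma\Big(\ln\frac{\iota^2\kappa}{144}\Big)_+ .
\]
The events $\mathcal B_1,\dots,\mathcal B_n$ are disjoint, and $\frac{1+\rho}4\ln\kappa\ge\frac12\ln\kappa-1$. Constants that depend only on $\iota$ are $o(\ln n)$. Hence
\[
\E p\ge(1-4\iota-o(1))\frac{\ln(n\sqrt\kappa)}{2(1+\rho)v\gamma}=(1-4\iota-o(1))\frac{\rho v}{\kappa-1}.
\]
Since $1-4\iota>\sqrt{1-\delta}$, this proves \eqref{eq:bias}. By dominated convergence, \eqref{eq:bias} remains true after intersecting $\mathcal C$ with a sufficiently large ball about the origin. From now on $\mathcal C$ denotes this compact convex set.

\emph{Step 2: the loss.} The map $\Pi_{\mathcal C}$ is the gradient of the convex, $1$-smooth function $\frac12(\nm{\bx}^2-\operatorname{dist}^2(\bx,\mathcal C))$. It vanishes on the nonnegative multiples of $\be_1$. Therefore
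\[
\nabla F(\bt)=\mu(\bt-\bt^*)+(L-\mu)\Pi_{\mathcal C}\big(\bt-(1-\lambda_\delta)\be_1\big),\qquad\bt^*=(1-\lambda_\delta)_+\be_1,
\]
defines an $L$-smooth, $\mu$-strongly convex $F$ with minimizer $\bt^*$. The field $\bs m(\bt)=\E\nabla F(\bt+\nm{\bt}\bW)$ is Lipschitz and has three properties.
\begin{itemize}
\item $m_\parallel(\be_1)<0$, by \eqref{eq:bias}.
\item $m_\parallel(\bt)>0$ whenever $\theta_\parallel$ is large, because $\mathcal C$ is bounded.
\item $\ip{\bs m_\perp(\bt)}{\bt_\perp}\ge\mu\nm{\bt_\perp}^2$. Indeed, the reflection $\bx_\perp\mapsto-\bx_\perp$ preserves $F$, the norm and the law of $\bW$. The claim is strong monotonicity of $\E\nabla F(\cdot+\nm{\bt}\bW)$ between $\bt$ and its reflection.
\end{itemize}
So for a small $a>0$ and a large $a'$, the field $-\bs m$ points strictly inward on every face of the cylinder $\mathcal K=\{\bt:1+a\le\theta_\parallel\le a',\ \nm{\bt_\perp}\le a\}$. By compactness and continuity there is $a_0\in(0,a)$ such that
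\begin{align}\label{eq:inv}
\bx\in\mathcal K,\quad\nm{\bs\Xi}\le a_0,\quad0\le h\le a_0\quad\Longrightarrow\quad\bx-h\,\bs m(\bx+\bs\Xi)\in\mathcal K .
\end{align}

\emph{Step 3: trapping.} Take $\bt(0)\in\mathcal K$ and $h_t=\tau\eta(t)$, with $c_0$ so small that $h_t\le\min\{a_0,1/L,1\}$. Define $\bs\Xi(0)=\bs0$ and
\[
\bs\Xi(t+1)-\bs\Xi(t)=h_t\Big(\bs m(\bt(t))-\sum\nolimits_m w_m\nabla F(\bth_m(t))\Big)-\bs Y(t),
\]
with $\bs Y$ as in \eqref{eq:dec}. Then $\bs\phi(t)=\bt(t)-\bs\Xi(t)$ obeys $\bs\phi(t+1)=\bs\phi(t)-h_t\bs m(\bs\phi(t)+\bs\Xi(t))$. By \eqref{eq:inv}, before the first time that $\nm{\bs\Xi(t)}>a_0$, the iterate $\bt(t)$ lies within $a_0$ of $\mathcal K$. In particular it is bounded, and $\theta_\parallel(t)\ge1$.

Stop the process at that time. The expression in parentheses is a martingale difference. Its moment of order $3/2$ is bounded, because $\E\nm{\bW}^{3/2}<\infty$. The argument for \eqref{eq:Y} gives $\E\nm{\bs Y(t)}=O(h_t^2)$. Both bounds are uniform in $M$ and $\tau$. Real martingale differences satisfy $\E|\sum_tX_t|^{3/2}\le2\sum_t\E|X_t|^{3/2}$ \cite{Bahr}. Applying this to each coordinate, with the inequalities of Doob and Markov, gives
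\[
\Pr\Big(\sup_t\nm{\bs\Xi(t)}>a_0\Big)\le C'\sum\nolimits_th_t^{3/2},
\]
where $C'$ does not depend on $M$, $\tau$ or the learning rates. If $c_0\le\delta/C'$, then with probability at least $1-\delta$ we have $\theta_\parallel(t)\ge1$ for all $t$. In that case $\nm{\bt(t)-\bt^*}\ge\min\{\lambda_\delta,1\}$. Since $\nm{\bt^*}=(1-\lambda_\delta)_+$, both claims follow.

\section{Proof of Theorem \ref{thm:lin}}\label{app:lin}

Put $\bar L=(L+\mu)/2$. For a given device let $g_i=P|h_i|^2/n$, so that $D=\E[1/(1+g_i)]$.

\emph{Achievability.} Start from $\bt(0)=\bs0$ and transmit as in Section~\ref{sec:analog}. Each device forms
\[
\widehat\theta_i=\frac{g_i}{1+g_i}\cdot\frac{y_i}{\alpha h_i},\qquad i\in[n].
\]
Given the gains, $\widehat\theta_i$ has mean $\theta_ig_i/(1+g_i)$ and variance $\nm{\bt}^2g_i/(n(1+g_i)^2)$. Thus $\E\bth=(1-D)\bt$ and $\E\nm{\bth}^2=(1-D)\nm{\bt}^2$, which gives
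\[
\E\big[\nm{\bth-\bt^*}^2\mid\bt\big]=(1-D)\nm{\bt-\bt^*}^2+D\nm{\bt^*}^2 .
\]
The PS sets $\bt(t+1)=\sum_m w_m\mathcal T_m(\bth_m(t))$, where $\mathcal T_m(\bt)=\bt-\nabla F_m(\bt)/\bar L$. Each $\mathcal T_m$ is $\rho$-Lipschitz, and $\sum_m w_m\mathcal T_m(\bt^*)=\bt^*$. The mean squared error therefore satisfies $E_{t+1}\le\rho^2((1-D)E_t+D)$, with $E_0\le1$. The fixed point of this recursion is $KD/(1+KD)$, and \eqref{eq:linup} follows.

\emph{Converse.} We need a loss that hides its minimizer, and a bound on what a linear receiver can locate.

\begin{lemma}\label{lem:hide}
Let $\nm{\be}=1$, $r_0>0$ and $r_1=r_0\sqrt{1+K}$. There is an $L$-smooth, $\mu$-strongly convex $f_{\be}$, minimized at $\sqrt Kr_0\be$, such that $\nabla f_{\be}(\bx)=\bar L\bx$ on $\mathcal Z\triangleq\{\bx:\nm{\bx}^2\ge r_0^2+4r_1|\ip{\bx}{\be}|\}$.
\end{lemma}
\begin{proof}
Consider the finite convex function
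\[
\varphi(\by)=\max\Big\{\tfrac14r_0^2-(1-\rho)r_1\ip{\by}{\be},\ \sup_{\bx\in\mathcal Z}\big(\ip{\bx}{\by}-\tfrac14\nm{\bx}^2\big)\Big\}.
\]
At $\by=\bx/2$ with $\bx\in\mathcal Z$, the piece indexed by $\bx$ is maximal, so $\bx\in\partial\varphi(\bx/2)$. At $\by_1=(1+\rho)r_1\be/2$, the first piece equals $-r_0^2/4$ and no other piece exceeds it, so $-(1-\rho)r_1\be\in\partial\varphi(\by_1)$.

The Moreau envelope $\bar\varphi(\bx)=\min_{\by}\{\varphi(\by)+\nm{\bx-\by}^2\}$ is convex and $2$-smooth, with $\nabla\bar\varphi(\by+\bv/2)=\bv$ for $\bv\in\partial\varphi(\by)$. Hence $\nabla\bar\varphi(\bx)=\bx$ on $\mathcal Z$, and $\nabla\bar\varphi(\rho r_1\be)=-(1-\rho)r_1\be$. Take $f_{\be}=\frac\mu2\nm{\cdot}^2+\frac{L-\mu}2\bar\varphi$. Its gradient vanishes at $\rho r_1\be=\sqrt Kr_0\be$, because $(L-\mu)(1-\rho)/2=\mu\rho$.
\end{proof}

After rescaling and removing the known phases, the channel of a device is $\by=H\bx+\bz$ in $\mathbb R^d$. Here $\nm{\bx}^2\le d$, $\bz\sim\mathcal N(\bs0,I)$, and $H$ is diagonal with $\sqrt{g_i}$ on both coordinates of subchannel $i$.

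\begin{lemma}\label{lem:lin}
Let $\bc\sim\mathcal N(\bs0,I)$ be independent of a random element $S$. Let $\nm{\bx}^2\le d$, and let $(H,\bz)$ be independent of $(\bc,S,\bx)$. Let the matrix $R$ be a function of $(H,S)$, and the vector $\bs a$ a function of $S$. For each $D'<D$ there are $c_1,d_1>0$, depending only on $\gamma$ and $D'$, such that
\[
\Pr\big(\operatorname{dist}^2(\bc,\operatorname{span}\{R\by,\bs a\})\le D'd\big)\le e^{-c_1d}\qquad\text{for }d\ge d_1 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:linlem}.
\end{proof}

Fix $\vartheta\in(0,1)$, and set $r^2=\vartheta/(1+K\vartheta^3D)$ and $r_0^2=\vartheta^3Dr^2$. Draw $\bc,\bv\sim\mathcal N(\bs0,r^2I/d)$ and a uniform unit vector $\be$, all independently. Since $M\ge2$, there are numbers $k_m$ with sum zero and $k_m^2/(1+k_m^2)\ge\vartheta$. Let
\[
F_m(\bt)=f_{\be}(\bt-\bc)-\bar Lk_m\ip{\bv}{\bt}.
\]
Then $\bt^*=\bc+\sqrt Kr_0\be$, and $\nm{\bt^*}^2\to\vartheta<1$ in probability. On $\bc+\mathcal Z$ we have $\nabla F_m(\bt)=\bar L(\bt-\bs a_m)$, where $\bs a_m=\bc+k_m\bv$.

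Consider a reference run, with the same seed and channels, in which every query $\bt$ of device $m$ is answered by $\bar L(\bt-\bs a_m)$. This run and $\bc$ are jointly independent of $\be$. The queries of device $m$ in iteration $t$ lie in $\operatorname{span}\{R_m(t)\by_m(t),\bs a_m\}$. The vector $\bc-\bs a_m/(1+k_m^2)$ is as far from this span as $\bc$ is. It is an isotropic Gaussian, independent of $\bs a_m$, with variance at least $\vartheta r^2/d$ per coordinate. We normalize it and apply Lemma~\ref{lem:lin}, with $D'=\vartheta D$ and with $S$ consisting of the seed and $\bs a_m$. By a union bound, with probability $1-o(1)$ every query satisfies
\[
\nm{\bt-\bc}^2\ge\vartheta^2Dr^2=r_0^2/\vartheta .
\]
Let $\iota=(1-\vartheta)r_0/(4r_1)$. For fixed $\bx$ we have $\Pr(|\ip{\bx}{\be}|>\iota\nm{\bx})\le2e^{-\iota^2d/2}$. So, with probability $1-o(1)$, all queries and the output also satisfy $|\ip{\bt-\bc}{\be}|\le\iota\nm{\bt-\bc}$.

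On these events every query lies in $\bc+\mathcal Z$. By induction on the queries, the actual run equals the reference run, and
\[
\nm{\bt_{\rm out}-\bt^*}^2\ge(1-\iota^2)Kr_0^2\ge\frac{\vartheta^5KD}{1+K\vartheta^3D}.
\]
The random instance has $\nm{\bt^*}\le1$ with probability $1-o(1)$, and all estimates are uniform over schemes. Hence $\liminf\mathcal E$ is at least the right side. Letting $\vartheta\to1$ completes the proof.

\section{Proof of Lemma \ref{lem:lin}}\label{app:linlem}

Fix a small $\delta>0$. We call an event \emph{typical} if its complement has probability exponentially small in $d$, with constants depending only on $\delta$ and $\gamma$. We write $o_\delta(1)$ for quantities that vanish as $\delta\to0$, uniformly in large $d$. For $Q\succeq0$ and a standard Gaussian $\bz$, each of the inequalities
\begin{align}\label{eq:LM}
-2\nm{Q}_F\sqrt x\le\bz^TQ\bz-\operatorname{tr}Q\le2\nm{Q}_F\sqrt x+2\nm{Q}x
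\end{align}
fails with probability at most $e^{-x}$ \cite[Lemma 1]{Laurent}.

\emph{Reductions.} Composing $R$ with the projection on $\bs a^\perp$ does not change the span. Typically $\nm{\bc}^2\ge(1-\delta)d$, and the projection of $\bc$ on $\bs a$ has squared length at most $\delta d$. It thus suffices to show that, typically,
\begin{align}\label{eq:goal}
\frac{|\ip{R\by}{\bc}|}{\nm{R\by}}\le\big(\sqrt{1-D}+o_\delta(1)\big)\sqrt d,
\end{align}
where the ratio is read as zero if $R\by=\bs0$.

Let $k=\lceil\delta d\rceil$, and let $\Pi$ project on the top $k$ left singular vectors of $R$. Since $\bc$ is independent of $R$, typically $\nm{\Pi\bc}^2\le2k$. This proves \eqref{eq:goal} if $R$ has rank below $k$. Otherwise, obtain $\widetilde R$ by lowering the top $k$ singular values to the $k$-th one. Then $\nm{\widetilde R\by}\le\nm{R\by}$ and $(I-\Pi)\widetilde R=(I-\Pi)R$. So the ratio in \eqref{eq:goal} exceeds that of $\widetilde R$ by at most $2\nm{\Pi\bc}$. Replacing $R$ by a multiple of $\widetilde R$, we may assume
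\[
\nm{R}_F^2=\beta d,\qquad\nm{R}^2\le1/\delta,\qquad\text{where }\beta\triangleq\E\big[g_i/(1+g_i)^2\big]\in(0,\tfrac14].
\]

\emph{The noise.} Put $\bv=H\bx$ and condition on $(\bc,S,\bx,H)$. By Gaussian tail bounds and \eqref{eq:LM}, typically $|\ip{R\bz}{\bc}|\le\delta\sqrt d\nm{\bc}$, $|\ip{R\bz}{R\bv}|\le\delta\sqrt d\nm{R\bv}$ and $\nm{R\bz}^2\ge(\beta-\delta)d$. In particular,
\begin{align}\label{eq:den}
\nm{R\by}^2\ge(1-\delta)\nm{R\bv}^2+(\beta-2\delta)d .
\end{align}

\emph{The signal.} For $\mathcal I\subset[n]$ with $|\mathcal I|\le\delta n$, let $N_{\mathcal I}$ be diagonal. On the two coordinates of subchannel $i$, its entries are $(1+g_i)^{-2}$ if $i\notin\mathcal I$ and $\beta/(1+g_i)$ if $i\in\mathcal I$. Put $\Sigma=R^TR+N_{\mathcal I}$ and $Q_{\mathcal I}=R\Sigma^{-1}R^T$, so that $0\preceq Q_{\mathcal I}\preceq I$. Expanding $\nm{N_{\mathcal I}^{1/2}\Sigma^{-1/2}-\Sigma^{1/2}}_F^2\ge0$ gives
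\[
\operatorname{tr}Q_{\mathcal I}=d-\operatorname{tr}(N_{\mathcal I}\Sigma^{-1})\le d+\beta d-\operatorname{tr}\big(2N_{\mathcal I}^{1/2}-N_{\mathcal I}\big).
\]
The diagonal entries of $2N_{\mathcal I}^{1/2}-N_{\mathcal I}$ lie in $[0,1]$. Outside $\mathcal I$ they equal $1/(1+g_i)+g_i/(1+g_i)^2$, which has mean $D+\beta$. By Hoeffding's inequality, typically $\operatorname{tr}Q_{\mathcal I}\le(1-D+2\delta)d$ for all $\mathcal I$.

There are at most $e^{nh_2(\delta)}$ sets $\mathcal I$, where $h_2$ is the binary entropy in nats, and $\bc$ is independent of the matrices $Q_{\mathcal I}$. Applying \eqref{eq:LM} with $x=2nh_2(\delta)$ and a union bound, typically
\[
\bc^TQ_{\mathcal I}\bc\le(1-D+o_\delta(1))d\qquad\text{for all }\mathcal I .
\]
Now let $\mathcal I$ consist of the subchannels in which $\bx$ has energy $|x_i|^2>2/\delta$. There are at most $\delta n$ of them. Since $H$ is independent of $\bx$, Hoeffding's inequality shows that, typically,
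\[
\bv^TN_{\mathcal I}\bv\le\sum_{i\notin\mathcal I}\frac{g_i|x_i|^2}{(1+g_i)^2}+\beta\sum_{i\in\mathcal I}|x_i|^2\le(\beta+\delta)d .
\]
The Cauchy--Schwarz inequality then gives
\[
\ip{R\bv}{\bc}^2\le(\bc^TQ_{\mathcal I}\bc)(\bv^T\Sigma\bv)\le(1-D+o_\delta(1))\,d\,\big(\nm{R\bv}^2+(\beta+\delta)d\big).
\]
Together with \eqref{eq:den}, the bound on $\ip{R\bz}{\bc}$ and the typical event $\nm{\bc}^2\le2d$, this proves \eqref{eq:goal}. Choosing $\delta$ small in terms of $\gamma$ and $D-D'$ proves the lemma.

\end{document}
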